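# The Price of Discreet Cooperation on Gaussian Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scalar Gaussian broadcast channel (BC) in which the stronger receiver helps the weaker one over a one-sided link while keeping its own message secret. We compare a link of unlimited rate with a trusted mediator that sees both outputs and speaks only to the weaker receiver. Without secrecy the two are equivalent. With secrecy, we determine the mediator's capacity region for every noise correlation in $(-1,1)$. It is achieved by dirty-paper coding tuned to a fictitious receiver lying between the two actual ones. Unless the channel is physically degraded, the unlimited link falls strictly short of the mediator at every confidential rate strictly between zero and the secrecy capacity. If the helper may randomize, the loss is at most half a bit per user. For independent noises and confidential rates of at least $5/2$ bits, we find the optimal tradeoff exactly for every link rate: decode-and-forward is optimal, even though the channel is not physically degraded.

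## I. Introduction

A receiver with a free link to its neighbor can forward everything it hears. This stops being an option when it hears a secret. It must then decide what to disclose without knowing what the neighbor has received. We ask whether this has a cost when the link itself is unlimited.

Secrecy over noisy channels goes back to Wyner [2], and the Gaussian wiretap channel was solved in [3]. BCs with conferencing receivers and no secrecy were studied in [4]. More recently, [5] treated correlated Gaussian noises, and [6] gave conditions for decode-and-forward to be optimal. Ekrem and Ulukus [7] combined secrecy with receiver cooperation, using a Marton code and a compression step that depends on the helper's codeword.

Our model is that of Goldfeld, Kramer, Permuter and Cuff [1], who found its capacity region for semi-deterministic and physically degraded (PD) channels, including the Gaussian PD-BC. They argued that secrecy causes a second loss, beyond the usual wiretap penalty, by restricting what the link may carry. Their evidence is a comparison of two achievable regions for a channel with no secrecy constraint. This leaves open whether such a loss is suffered by every secret code.

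We make the question operational with a benchmark borrowed from secure computation [9]. A trusted *mediator* observes both outputs and replaces the helper as the sender of the cooperation message. The mediator pays the wiretap penalty, but it can decode the weaker user's message and disclose nothing else. Any gap between the mediator and an unlimited link is therefore the price of the helper's discretion.

We prove three theorems for the scalar Gaussian BC.

1. We determine the region with a mediator. A related pooling model was solved in [8], where the second message must also be hidden from Receiver 1 and superposition coding is optimal. Our region instead uses Marton coding [10] with Costa's coefficient [11] for a fictitious receiver. The same receiver appears in the converse, in the spirit of [12].
2. We show that the price is positive at every intermediate confidential rate on every non-PD channel. This differs from the solution of Cover's relay problem [13], where the loss comes from a finite link rate. Here no link rate removes it.
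3. For independent noises and confidential rates of at least $5/2$ bits, we show that the formula obtained in [1] for the PD channel remains exact for every link rate.

The last two converses use the secrecy constraint in a way that appears to be new. Secrecy forces part of the input to look like Gaussian noise to the weaker receiver. The helper can exploit this to simulate observations that it does not have.

Section II collects notation and known facts, and Section III states a stability lemma. Section IV contains the model and the results, which are discussed in Section V. Section VI gives the proofs and Section VII concludes.

## II. Notations and Preliminary Facts

### A. Notations

Rates are in nats unless bits are specified. For $a,s\ge0$ let
$$C_a(s)=\tfrac12\ln(1+as),\qquad m_a(s)=\frac{a}{1+as},$$
so that $C_a'=m_a/2$. Boldface letters denote random vectors of length $n$. We write
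$$\langle\mathbf A,\mathbf B\rangle=\tfrac1n\mathbb E[\mathbf A^{\mathsf T}\mathbf B],\qquad \|\mathbf A\|^2=\langle\mathbf A,\mathbf A\rangle,\qquad \mathsf{mmse}(\mathbf A|W)=\|\mathbf A-\mathbb E[\mathbf A|W]\|^2 .$$
Each new occurrence of $\mathbf N$ in a definition is a standard Gaussian vector independent of everything defined earlier.

An *observation* of $\mathbf X$ with signal-to-noise ratio (SNR) $s$ is $\mathbf Y_{(s)}=\mathbf X+\mathbf N/\sqrt s$. Several observations with jointly Gaussian memoryless noises reduce to a single one by sufficiency. Their SNRs add if the noises are independent.

### B. Information and Estimation

**Fact 1 (Gradient and Concavity [14]–[16]).** Let $\mathbf A=(\mathbf A_1,\dots,\mathbf A_d)$ be square integrable and let $W$ be arbitrary. Let $\mathbf O$ consist of the vectors $\sum_jH_{ij}\mathbf A_j+\mathbf N_i$. Then $\mathcal I=\frac1nI(\mathbf A;\mathbf O|W)$ and the matrix
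$$\Sigma_{ij}=\big\langle\mathbf A_i-\mathbb E[\mathbf A_i|\mathbf O,W],\ \mathbf A_j-\mathbb E[\mathbf A_j|\mathbf O,W]\big\rangle$$
depend on $H$ only through $S=H^{\mathsf T}H$. On the positive semidefinite cone, $\Sigma$ is continuous and $\mathcal I$ is concave with gradient $\Sigma/2$. In particular,
$$\mathcal I(S')\le\mathcal I(S)+\tfrac12\operatorname{tr}\big[\Sigma(S)(S'-S)\big].\tag{1}$$
(The square-integrable case follows from the bounded case by truncation.)

**Fact 2 (Single Crossing [17]).** Let $\mu_W(s)=\mathsf{mmse}(\mathbf X|\mathbf Y_{(s)},W)$. Updating the optimal estimate linearly with an independent observation gives
$$\mu_W(s+x)\le\frac{\mu_W(s)}{1+x\mu_W(s)},\qquad x\ge0.\tag{2}$$
Hence, if $\mu_W(s)=m_a(s)$, then $\mu_W\ge m_a$ on $[0,s]$ and $\mu_W\le m_a$ on $[s,\infty)$.

## III. A Stability Lemma for Conditional Means

A few bits of side information can move a conditional mean a long way, but only near an SNR at which the estimation error drops sharply. The next lemma quantifies this. The device of adding a weak observation is familiar from [18].

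**Lemma 1 (Stability).** For any $\eta>0$ and any random variable $\Theta$, which may depend on the noise in $\mathbf Y_{(s)}$,
$$\big\|\mathbb E[\mathbf X|\mathbf Y_{(s)},W,\Theta]-\mathbb E[\mathbf X|\mathbf Y_{(s)},W]\big\|^2\le\mu_W(s)-\mu_W(s+\eta)+\frac{2}{n\eta}I(\mathbf X;\Theta|\mathbf Y_{(s)},W).$$
The same holds if $\mathbf Y_{(s)}$ is a collection of observations of total SNR $s$.

The proof is in Section VI-A.

## IV. Cooperative Gaussian BCs with One Confidential Message

### A. Problem Definition

The channel is $Y_j=X+Z_j$, $j=1,2$, with power constraint $\|\mathbf X\|^2\le P$. The noises are jointly Gaussian and memoryless, with variances $0<N_1<N_2$ and correlation coefficient in $(-1,1)$. Write $Z_2=\theta Z_1+Z$, where $Z\sim\mathcal N(0,\nu)$ is independent of $Z_1$ and $\nu>0$. The SNRs of $Y_2$, $Y_1$ and $(Y_1,Y_2)$ are
$$s_2=\frac1{N_2},\qquad s_1=\frac1{N_1},\qquad s_0=s_1+\frac{(1-\theta)^2}{\nu}.$$
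The channel is PD exactly when $\theta=1$. The noises are independent exactly when $\theta=0$.

**Definition 1 (Codes).** A stochastic encoder maps independent uniform messages $M_1,M_2$ of rates $R_1,R_2$ to $\mathbf X$. Receiver 1 decodes $M_1$ from $\mathbf Y_1$. Receiver 2 decodes $M_2$ from $(M_{12},\mathbf Y_2)$, where $M_{12}$ takes finitely many values.

- In a *link code*, $M_{12}$ is a possibly randomized function of $\mathbf Y_1$, of rate at most $R_{12}$. The value $R_{12}=\infty$ imposes no restriction.
- In a *mediated code*, $M_{12}$ is any possibly randomized function of $(\mathbf Y_1,\mathbf Y_2)$.

**Definition 2 (Regions).** A pair $(R_1,R_2)\in\mathbb R_+^2$ is achievable if the error probability and the leakage $I(M_1;M_{12},\mathbf Y_2)$ can be made to vanish as $n\to\infty$. The closures of the achievable sets are denoted by $\mathcal C(R_{12})$ for link codes and $\mathcal C_{\mathsf M}$ for mediated codes.

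Link codes are those of [1] with no common message, except that the helper may randomize. Among our achievability results, only Proposition 4 uses this freedom. In every region, the largest $R_1$ is the secrecy capacity $C_{\mathsf S}=C_P(s_1)-C_P(s_2)$ [3].

### B. Secrecy-Capacity Results

For $u,v\in[0,P]$ and $s\in[s_2,s_1]$ define
$$f(u,v,s)=\big[C_P(s_1)-C_P(s)\big]-\big[C_u(s_1)-C_u(s)\big]+\big[C_v(s)-C_v(s_2)\big],$$
$$g(u,v)=C_P(s_1)+C_u(s_0)-C_u(s_1)-C_v(s_2).$$
Call $(u,v,s)$ *balanced* if $m_u(s)+m_v(s)=m_P(s)$.

**Theorem 1 (Mediated Secrecy-Capacity).** $\mathcal C_{\mathsf M}$ is the union, over balanced triples, of the pairs in $\mathbb R_+^2$ satisfying
$$R_1\le f(u,v,s),\qquad R_1+R_2\le g(u,v).$$

The proof is in Section VI-B. For $0\le R_1\le C_{\mathsf S}$, let $R_2^{\mathsf M}(R_1)$ and $R_2^\infty(R_1)$ be the largest $R_2$ in $\mathcal C_{\mathsf M}$ and in $\mathcal C(\infty)$, respectively.

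**Theorem 2 (Discretion Has a Price).** If $\theta=1$, then $\mathcal C(\infty)=\mathcal C_{\mathsf M}$. If $\theta\ne1$, then
$$R_2^\infty(R_1)<R_2^{\mathsf M}(R_1)\qquad\text{for every }0<R_1<C_{\mathsf S}.$$

**Theorem 3 (Secrecy-Capacity for Independent Noises).** Let $\theta=0$ and $\frac52\ln2\le R_1\le C_{\mathsf S}$. Define $v_0\in[0,P]$ by $R_1=C_{v_0}(s_1)-C_{v_0}(s_2)$. For every $R_{12}\in[0,\infty]$ and $R_2\ge0$, we have $(R_1,R_2)\in\mathcal C(R_{12})$ if and only if
$$R_2\le\min\big\{C_P(s_2)-C_{v_0}(s_2)+R_{12},\ \ C_P(s_1)-C_{v_0}(s_1)\big\}.\tag{3}$$

**Proposition 4 (Half-Bit Bound).** For every $\theta$, if $(R_1,R_2)\in\mathcal C_{\mathsf M}$, then
$$\big([R_1-\tfrac12\ln2]^+,\ [R_2-\tfrac12\ln2]^+\big)\in\mathcal C(\infty).$$

These are proved in Sections VI-C, VI-D and VI-E.

**Remark 1 (Weak Secrecy).** The converses need only a leakage of $o(n)$, so all four results also hold under weak secrecy.

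## V. Effect of Secrecy on the Cooperation Protocol

Without secrecy, the helper can forward a fine quantization of $\mathbf Y_1$ and match the mediator. The same strategy achieves the endpoint $(0,C_P(s_0))$ of $\mathcal C_{\mathsf M}$. The other endpoint, $(C_{\mathsf S},0)$, needs no link. Theorem 2 says that on a non-PD channel these are the only points of the mediator's tradeoff curve that a link can reach.

The second term in (3) is the rate at which the helper itself decodes $M_2$ in a superposition code. Thus, in the range of Theorem 3, an unlimited link gains nothing from combining two independent observations, although the mediator does. Theorems 1 and 3 together give the price exactly in this range. It is numerically small there: the range requires $N_2\ge32N_1$, and the gap is at most $\frac12\ln(s_0/s_1)$.

**Remark 2 (The Threshold).** The constant $5/2$ bits is not optimized. However, no universal threshold below $\frac12$ nat (about $0.72$ bit) is valid. To see this, take $N_1=1$, $R_{12}=\infty$, a large $P$, and let $s_2\to0$. Up to $O(s_2^2)$, formula (3) gives the sum rate
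$$C_P(1)+\tfrac{s_2}2\big(1-e^{2R_1}\big),$$
while $(0,C_P(s_0))$ has sum rate $C_P(1)+\frac{s_2}2\frac P{1+P}$. Time-share the latter point with the point of (3) at $R_1=\frac12$. At $y=2R_1<1$, the resulting coefficient of $s_2/2$ tends to $1-ey$ as $P\to\infty$, and $1-ey>1-e^y$.

## VI. Proofs

### A. Proof of Lemma 1

Let $\mathbf L$ be a fresh observation of SNR $\eta$, and let $\mathcal F=(\mathbf Y_{(s)},W)$. By data processing and Fact 1,
$$\begin{aligned}I(\mathbf X;\Theta|\mathcal F)&\ge I(\mathbf L;\Theta|\mathcal F)=I(\mathbf X;\mathbf L|\mathcal F)-I(\mathbf X;\mathbf L|\mathcal F,\Theta)\\&\ge\tfrac{n\eta}2\big[\mu_W(s+\eta)-\mathsf{mmse}(\mathbf X|\mathcal F,\Theta)\big].\end{aligned}$$
The left side of the lemma equals $\mu_W(s)-\mathsf{mmse}(\mathbf X|\mathcal F,\Theta)$, and the claim follows. ∎

### B. Proof of Theorem 1

**Converse.** Take a sequence of mediated codes with rates tending to $(R_1,R_2)$ and vanishing error probability and leakage. Fano's inequality gives
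$$H(M_1|\mathbf Y_1)=o(n),\quad H(M_2|M_{12},\mathbf Y_2)=o(n),\quad I(M_1;M_2,M_{12},\mathbf Y_2)=o(n).\tag{4}$$
Let $\mu,\mu_1,\mu_2,\mu_{12}$ denote $\mu_W$ for $W=\emptyset,\ M_1,\ M_2,\ (M_1,M_2)$.

By (4), $nR_1=I(M_1;\mathbf Y_1)-I(M_1;\mathbf Y_2|M_2)+o(n)$. Independence of the messages gives
$$I(M_1;\mathbf Y_{(s)}|M_2)-I(M_1;\mathbf Y_{(s)})=I(M_1;M_2|\mathbf Y_{(s)}).$$
Hence, by Fact 1, for every $s\in[s_2,s_1]$,
$$R_1=\frac12\int_s^{s_1}(\mu-\mu_1)+\frac12\int_{s_2}^s(\mu_2-\mu_{12})-\frac1nI(M_1;M_2|\mathbf Y_{(s)})+o(1).\tag{5}$$

Similarly, $n(R_1+R_2)=I(M_1,M_2;\mathbf Y_1,\mathbf Y_2)-I(M_1;\mathbf Y_2|M_2)+o(n)$. Since $\frac n2\int_{s_1}^{s_0}(\mu-\mu_1)\le H(M_1|\mathbf Y_1)$, this becomes
$$R_1+R_2=\frac12\int_0^{s_1}\mu+\frac12\int_{s_1}^{s_0}\mu_1-\frac12\int_0^{s_2}\mu_2-\frac12\int_{s_2}^{s_0}\mu_{12}+o(1).\tag{6}$$

All four functions are at most $m_P$. Define $u_n,v_n\in[0,P]$ by
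$$\mu_1(s_1)=m_{u_n}(s_1),\qquad\mu_2(s_2)=m_{v_n}(s_2),$$
and pass to a subsequence with $(u_n,v_n)\to(u,v)$. Applying Fact 2 in (5) and (6) yields
$$R_1\le\bar f(u,v):=\min_{s\in[s_2,s_1]}f(u,v,s),\qquad R_1+R_2\le g(u,v).\tag{7}$$

If $m_u+m_v-m_P$ vanishes somewhere on $[s_2,s_1]$, we are done. Otherwise it has constant sign there.

- If it is negative, increase $u$ until $(u,v,s_1)$ is balanced. This leaves $f(u,v,s_1)$ unchanged and does not decrease $g$.
- If it is positive, decrease $v$ until $(u,v,s_2)$ is balanced. This leaves $f(u,v,s_2)$ unchanged and increases $g$.

This proves the converse. When $\theta\ne1$, both adjustments increase $g$ strictly.

**Achievability.** We use the following lemma, which is proved in the Appendix. Its second part is a variant of the scheme in [7].

**Lemma 2 (Marton Codes).** Let $(U,V)$ be a nondegenerate centered Gaussian pair, and let $X$ be a linear function of it with $\mathbb EX^2\le P$. Consider two choices of $(r_1,r_2)$.

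(a) $r_1=I(U;Y_1)-I(U;V,Y_2)$ and $r_2=I(V;U,Y_1,Y_2)$.

(b) $r_1=I(U;Y_1)-I(U;V,T,Y_2)$ and $r_2=I(V;T,Y_2)$, where $T=c_1U+c_2Y_1+N_T$ and $N_T$ is independent nondegenerate Gaussian noise.

If $r_1,r_2>0$, then every nonnegative pair with $R_1\le r_1$ and $R_1+R_2\le r_1+r_2$ lies in $\mathcal C_{\mathsf M}$ in case (a), and in $\mathcal C(\infty)$ in case (b).

Fix a balanced triple with $0<v<P$; the remaining cases follow by closure. Take independent $X_1\sim\mathcal N(0,v)$ and $V\sim\mathcal N(0,P-v)$, and set
$$X=X_1+V,\qquad U=X_1+\alpha V,\qquad\alpha=\frac{vs}{1+vs}.\tag{8}$$
Then $U-\alpha Y_{(s)}$ is independent of $(V,Y_{(s)})$, so $U$ and $V$ are conditionally independent given $Y_{(s)}$. Since $X=U+(1-\alpha)V$,
$$\operatorname{Var}(X|Y_{(s)})=\operatorname{Var}(X|Y_{(s)},U)+\operatorname{Var}(X|Y_{(s)},V).$$
Comparing with the balance condition gives $\operatorname{Var}(X|U)=u$. Conditional independence also gives
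$$I(U;V)=I(U;Y_{(s)})-I(U;Y_{(s)}|V)=C_P(s)-C_u(s)-C_v(s).$$
Substituting in Lemma 2(a) yields $r_1=f(u,v,s)>0$, $r_2>0$ and $r_1+r_2=g(u,v)$. ∎

### C. Proof of Theorem 2

If $\theta=1$, then (7) gives $R_1\le C_v(s_1)-C_v(s_2)$ and $R_1+R_2\le C_P(s_1)-C_v(s_2)$. These rates are achieved in [1, Sec. VI-B] with a sufficiently large link.

Now let $\theta\neq1$ and $0<R_1<C_{\mathsf S}$. Since $\mathcal C(\infty)$ is closed, it suffices to rule out a sequence of link codes approaching $(R_1,R_2^{\mathsf M}(R_1))$. Suppose that one exists. Link codes are mediated codes, so Section VI-B applies.

**Step 1: The fictitious receiver is interior.** By Section VI-B, the pair $(u,v)$ maximizes $g$ subject to $\bar f\ge R_1$, and $g(u,v)=R_1+R_2$. Moreover, $(u,v,s)$ is balanced for some $s$, since otherwise an adjustment would increase $g$.

From $R_1>0$ we get $v>0$ and $u<P$. Then $\bar f(u,v)=R_1$, since otherwise $v$ could be decreased. This excludes $(u,v)=(0,P)$, where $\bar f=C_{\mathsf S}$. Balance now implies $0<u,v<P$.

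We have $\partial_sf=\frac12(m_u+m_v-m_P)$, and $(m_u+m_v)/m_P$ is strictly increasing. So $s$ is the unique minimizer in (7), and $\bar f$ is differentiable at $(u,v)$ with the gradient of $f(\cdot,\cdot,s)$.

If $s=s_1$, then $\partial_u\bar f=0<\partial_v\bar f$. If $s=s_2$, then $\partial_u\bar f<0=\partial_v\bar f$. Since $\partial_ug>0>\partial_vg$, in either case the two gradients are linearly independent, and some direction increases both functions. Therefore
$$s_2<s<s_1 .$$

Both bounds in (7) are equalities, so every estimate used in (5) and (6) is asymptotically tight. The functions involved are monotone and their limits are continuous, so we obtain the pointwise limits
$$\mu\to m_P\text{ on }(0,s_1),\qquad\mu_1\to m_u\text{ on }(s,s_0),\qquad\mu_2\to m_v\text{ on }(0,s),\tag{9}$$
together with
$$\int_{s_2}^{s_0}\mu_{12}\to0,\qquad I(M_1;M_2|\mathbf Y_{(s)})=o(n).\tag{10}$$
By (4) and (10),
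$$I(\mathbf X;M_{12}|M_2,\mathbf Y_2)\le I(M_1;M_{12}|M_2,\mathbf Y_2)+I(\mathbf X;\mathbf Y_1|M_1,M_2,\mathbf Y_2)=o(n).\tag{11}$$

**Step 2: A surrogate for the input.** Fix a small $\gamma>0$. We write $o_\gamma$ for a quantity whose absolute value has a $\limsup$ in $n$ that vanishes as $\gamma\to0$.

Add independent noise to $\mathbf Y_2$ to obtain
$$\tilde{\mathbf Y}=\theta\mathbf Y_1+(1-\theta)\mathbf X+\tilde{\mathbf Z},$$
where $\tilde{\mathbf Z}$ has variance $(1/\nu-\gamma)^{-1}$ per component. The SNR of $\tilde{\mathbf Y}$ is $\sigma_2=s_2-O(\gamma)$. The SNR of $(\mathbf Y_1,\tilde{\mathbf Y})$ is $\sigma_0=s_0-(1-\theta)^2\gamma$.

Let $s'=s+\gamma<\sigma_0$. From $(\mathbf Y_1,\tilde{\mathbf Y})$ and fresh noise, form an observation $\mathbf L$ of SNR $s'-\sigma_2$ whose noise is independent of that of $\tilde{\mathbf Y}$. To do so, subtract from $\mathbf Y_1$ the multiple of $\tilde{\mathbf Y}$ that decorrelates the noises, rescale, and add noise. Then $\mathcal Y=(\tilde{\mathbf Y},\mathbf L)$ has SNR $s'$. Put
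$$\mathbf A=\mathbb E[\mathbf X|M_1,\mathcal Y]-\mathbb E[\mathbf X|\mathcal Y].$$

We claim that
$$\|\mathbb E[\mathbf A|M_2,\mathcal Y]\|=o_\gamma.\tag{12}$$
Draw $\Theta$ from the law of $M_2$ given $(M_1,\mathcal Y)$, conditionally independently of $\mathbf X$. Then $(M_1,\mathcal Y,\Theta)$ has the law of $(M_1,\mathcal Y,M_2)$. So the left side of (12) equals $\|\mathbb E[\mathbf X|\mathcal Y,\Theta]-\mathbb E[\mathbf X|\mathcal Y]\|$. By data processing, Fact 1 and (10),
$$I(\mathbf X;\Theta|\mathcal Y)\le I(M_1;M_2|\mathcal Y)\le\tfrac n2P\gamma+o(n).$$
Lemma 1 with $\eta=\sqrt\gamma$, together with (9), proves (12).

Next define
$$\mathbf E=\mathbf X-\mathbb E[\mathbf X|M_2,\tilde{\mathbf Y}],\qquad b=(s'-\sigma_2)m_v(s'),\qquad\mathbf X'=(1-b)(\mathbf X-\mathbf E)+b\mathbf L.$$
Because $s>s_2$, the constant $b$ stays bounded away from zero as $\gamma\to0$. By (9),
$$\|\mathbf X-\mathbf X'\|^2=(1-b)^2\mu_2(\sigma_2)+\frac{b^2}{s'-\sigma_2}\to m_v(s'),$$
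$$\langle\mathbf A,\mathbf X\rangle=\|\mathbf A\|^2\to m_P(s')-m_u(s').$$
The vector $\mathbf X'$ is a function of $(M_2,\mathcal Y)$. Hence (12) and the balance condition give
$$\|\mathbf X-\mathbf X'-\mathbf A\|^2=\|\mathbf X-\mathbf X'\|^2-\|\mathbf A\|^2+2\langle\mathbf A,\mathbf X'\rangle=o_\gamma .$$
Thus $\mathbf X^*=\mathbf L+\mathbf A/b$, which is a function of $(M_1,\mathcal Y)$, satisfies
$$\Big\|\mathbf X^*-\mathbf X-\frac{1-b}b\,\mathbf E\Big\|=o_\gamma.\tag{13}$$

**Step 3: Removing the added noise.** For $t\in[0,1]$ let
$$\mathbf Q=(1-\theta)(\mathbf X-\mathbf X^*),\qquad\mathbf B_t=\tilde{\mathbf Z}+t\mathbf Q,\qquad\mathbf O_t=\sqrt\gamma\,\mathbf B_t+\mathbf N,$$
and let $\Phi(t)=\frac1nH(M_2|M_{12},\tilde{\mathbf Y},\mathbf O_t)$. The norms $\|\mathbf B_t\|$ are uniformly bounded.

At $t=0$, the residual $\tilde{\mathbf Z}-\mathbb E[\tilde{\mathbf Z}|\mathbf O_0]$ has variance $\nu$. So $\tilde{\mathbf Y}-\mathbb E[\tilde{\mathbf Z}|\mathbf O_0]$ has the same joint law with $(M_2,M_{12})$ as $\mathbf Y_2$. Therefore $\Phi(0)=o(1)$.

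At $t=1$, we have $\mathbf B_1=\tilde{\mathbf Y}-\theta\mathbf Y_1-(1-\theta)\mathbf X^*$. Because the code is a link code, $(M_{12},\tilde{\mathbf Y},\mathbf O_1)$ is a randomized function of $(M_1,\mathbf Y_1,\tilde{\mathbf Y})$. By (9) and (10),
$$\Phi(1)\ge\frac1nH(M_2|M_1,\mathbf Y_1,\tilde{\mathbf Y})\ge\frac12\int_{\sigma_0}^{s_0}(\mu_1-\mu_{12})\ge\frac\gamma2(1-\theta)^2m_u(s_0)-o(1).\tag{14}$$

It remains to bound $\Phi'$. Put $\mathcal F_t=(M_{12},\tilde{\mathbf Y},\mathbf O_t)$. Applying Fact 1 to the input $(\tilde{\mathbf Z},\mathbf Q)$, with and without conditioning on $M_2$, gives
$$\Phi'(t)=-\gamma\big\langle\mathbb E[\mathbf B_t|\mathcal F_t,M_2]-\mathbb E[\mathbf B_t|\mathcal F_t],\ \mathbf Q\big\rangle .$$
Hence $|\Phi'(t)|\le\gamma\|\mathbf B_t\|\,\|\mathbb E[\mathbf Q|\mathcal F_t,M_2]\|$. By (11),
$$\begin{aligned}I(\mathbf X;M_{12},\mathbf O_t|M_2,\tilde{\mathbf Y})&\le I(\mathbf X;\mathbf Y_2|M_2,\tilde{\mathbf Y})+I(\mathbf X;M_{12}|M_2,\mathbf Y_2)+\tfrac n2\gamma\|\mathbf B_t\|^2\\&=nO(\gamma)+o(n).\end{aligned}$$
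Lemma 1 with $W=M_2$ and $\eta=\sqrt\gamma$, together with (9), now gives $\|\mathbb E[\mathbf E|\mathcal F_t,M_2]\|=o_\gamma$, uniformly in $t$. By (13), the same holds with $\mathbf Q$ in place of $\mathbf E$.

Thus $\Phi(1)\le\gamma\,o_\gamma+o(1)$. For small $\gamma$ this contradicts (14), since $u>0$ and $\theta\neq1$. ∎

### D. Proof of Theorem 3

**Achievability.** The inner bound [1, Thm. 1], with $U_0=W$, $U_1=X$ and $U_2$ constant, gives the rates
$$R_1\le I(X;Y_1|W)-I(X;Y_2|W),\qquad R_2\le I(W;Y_2)+R_{12},$$
$$R_1+R_2\le I(X;Y_1)-I(X;Y_2|W).$$
These involve only the marginal channels. Their Gaussian evaluation in [1, Sec. VI-B], with $\operatorname{Var}(X|W)=v_0$, is (3).

**Converse.** Scale so that $s_1=1$, and hence $s_0=1+s_2$. We pass to a subsequence of codes along which the scalar quantities below converge, and we omit $o(1)$ terms.

With $v$ as in Section VI-B, taking $s=s_1$ in (7) gives $v\ge v_0$. By Fano's inequality and Fact 2,
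$$R_2\le\tfrac1nI(M_2;\mathbf Y_2)+R_{12}\le C_P(s_2)-C_{v_0}(s_2)+R_{12}.$$
This is the first bound in (3). Suppose that the second bound fails.

**Step 1: The code is nearly Gaussian.** Set
$$q=\mu_1(1),\qquad w=\mu_2(s_2),\qquad w_0=m_{v_0}(s_2),\qquad a=ws_2,\qquad x_1=1-s_2,$$
$$k_x=1+wx,\qquad k=k_{x_1},\qquad\kappa=1+w_0x_1=e^{2R_1},\qquad\delta=\tfrac12\ln(k/\kappa).$$
Then $q\le1$, $a\le1$ and $32\le\kappa\le k\le1/s_2$. Let $p(x)=w/k_x-\mu_2(s_2+x)$, which is nonnegative by (2). Taking $s=1$ in (5) gives
$$\int_0^{x_1}p+\int_{s_2}^1\mu_{12}\le2\delta.\tag{15}$$

By (6), $R_1+R_2\le C_P(1)+\frac12s_2q-C_v(s_2)$. Our supposition says that $R_1+R_2>C_P(1)-C_{v_0}(s_2)$. Since $C_v(s_2)=-\frac12\ln(1-ws_2)$, it follows that $q>w-w_0\ge0$. Therefore $k-\kappa\le x_1q\le1$, and
$$q>0,\qquad2\delta\le\frac{x_1q}\kappa\le\frac{x_1q}{32},\qquad2w\delta\le\frac{k-1}\kappa\,q\le q.\tag{16}$$

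Add fresh noise to $\mathbf Y_1$ to obtain an observation $\bar{\mathbf Y}=\mathbf X+\bar{\mathbf Z}$ of SNR $s_2$. Let $\mathcal R=(M_1,\mathbf Y_1,\bar{\mathbf Y})$, and define
$$\mathbf G=\mathbb E[\mathbf X|M_2,\bar{\mathbf Y}],\qquad\mathbf K=\mathbf G-\mathbb E[\mathbf G|\mathcal R],$$
$$\hat{\mathbf X}=\mathbb E[\mathbf X|\mathcal R],\qquad\mathbf D=\mathbf X-\hat{\mathbf X},\qquad\mathbf E=\mathbf X-\mathbb E[\mathbf X|M_2,\mathbf Y_2].$$
Then $\|\mathbf D\|^2=q$ and $\|\mathbf E\|^2=w$. Because $\theta=0$, the noise $\mathbf Z_2$ is independent of $(\mathcal R,M_2,M_{12},\mathbf X)$.

Steps 2 and 3 show that $\mathbf E$ has a large component along $\mathbf K$. Step 4 shows that a link code does not allow this.

**Step 2: $\|\mathbf K\|>15\sqrt q$.** Let $\mathbf L_x$ be a fresh observation of SNR $x$, and let $\boldsymbol\Gamma_\gamma=\sqrt\gamma\,\mathbf G+\mathbf N$. Put
$$\mathcal O=(\bar{\mathbf Y},\mathbf L_x,\boldsymbol\Gamma_\gamma),\qquad F(x,\gamma)=\tfrac1nI(M_2;\mathcal O).$$
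The pair $(\bar{\mathbf Y},\mathbf L_{x_1})$ is statistically equivalent to $(\bar{\mathbf Y},\mathbf Y_1)$. By Fact 1,
$$2\partial_\gamma F=\mathsf{mmse}(\mathbf G|\mathcal O),\qquad2\partial_xF=\mathsf{mmse}\big(\mathbb E[\mathbf X|M_2,\bar{\mathbf Y},\mathbf L_x]\,\big|\,\mathcal O\big).$$

The estimate $(\mathbf G+wx\mathbf L_x)/k_x$ has mean squared error $w/k_x$. Its squared distance from $\mathbb E[\mathbf X|M_2,\bar{\mathbf Y},\mathbf L_x]$ is therefore $p(x)$. The triangle inequality gives
$$\partial_xF\le\frac2{k_x^2}\,\partial_\gamma F+p(x).$$
Integrate along the curve $\gamma(x)=2\int_x^{x_1}k_y^{-2}dy$, for $x_1/2\le x\le x_1$. With $\gamma^*=\gamma(x_1/2)=\frac{2x_1}{k(k+1)}$, we get
$$F(x_1,0)-F(x_1/2,\gamma^*)\le\int_0^{x_1}p.\tag{17}$$

On the other hand, $F\le\frac1nI(M_2;\mathcal O|M_1)$ by independence of the messages, with equality at $(x_1,0)$ by (4). Also,
$$I(M_2;\mathcal O|M_1)=I(M_2;\bar{\mathbf Y}|M_1)+I(\mathbf X,\mathbf G;\mathbf L_x,\boldsymbol\Gamma_\gamma|M_1,\bar{\mathbf Y})-\frac n2\int_{s_2}^{s_2+x}\mu_{12}.$$
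Apply (1) to the middle term at the base point $(x_1,0)$, where the diagonal of $\Sigma$ is $(q,\|\mathbf K\|^2)$. This gives
$$F(x_1/2,\gamma^*)-F(x_1,0)\le-\frac{x_1q}4+\frac{\gamma^*}2\|\mathbf K\|^2+\frac12\int_{s_2}^1\mu_{12}.\tag{18}$$
Add (17) and (18), and use (15) and (16):
$$\|\mathbf K\|^2\ge k(k+1)\Big(\frac14-\frac1{32}\Big)q\ge231\,q.\tag{19}$$

**Step 3: Passing from $\bar{\mathbf Y}$ to $\mathbf Y_2$.** Consider the two vectors
$$\frac{\mathbf E-a\bar{\mathbf Z}}{1+a}\qquad\text{and}\qquad\frac{\mathbf X-\mathbf G-a\mathbf Z_2}{1+a}.$$
Each is the error of an estimate of $\mathbf X$ from $(M_2,\mathbf Y_2,\bar{\mathbf Y})$, and each has squared norm $w/(1+a)$. Their average is also such an error, so its squared norm is at least $\mu_2(2s_2)$. Let $\boldsymbol\Delta$ be $1+a$ times their difference. The parallelogram law gives
$$\|\boldsymbol\Delta\|^2\le4(1+a)^2p(s_2).$$

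Applying (2) at SNR $2s_2$ shows that $p(x)\ge(1+a)^2p(s_2)/k_x^2$ for $x\ge s_2$. Moreover,
$$\int_{s_2}^{x_1}k_x^{-2}dx=\frac1w\Big(\frac1{1+a}-\frac1k\Big)\ge\frac{15}{32w}.$$
So (15) and (16) give $\|\boldsymbol\Delta\|^2\le\frac{128}{15}q<9q$.

By the definition of $\boldsymbol\Delta$,
$$\mathbf E=\boldsymbol\Delta+(1-a)\mathbf X-\mathbf G+a\bar{\mathbf Y}-a\mathbf Z_2 .$$
The vector $\mathbf K$ is orthogonal to $\mathbf Z_2$ and to every function of $\mathcal R$. Hence
$$-\langle\mathbf E,\mathbf K\rangle=\|\mathbf K\|^2-(1-a)\langle\mathbf D,\mathbf K\rangle-\langle\boldsymbol\Delta,\mathbf K\rangle\ge\|\mathbf K\|\big(\|\mathbf K\|-4\sqrt q\big).$$
Set $\mathbf J=-2\sqrt q\,\mathbf K/\|\mathbf K\|$. By (19),
$$\langle\mathbf E,\mathbf J\rangle>22q.\tag{20}$$

**Step 4: The opposite bound.** For $\mathbf Q$ in the span of $\mathbf D$ and $\mathbf K$, define
$$\mathbf L_{\mathbf Q}=\mathbf X+\mathbf Q+\sqrt w\,\mathbf N,\qquad\mathcal V=(M_2,M_{12},\mathbf Y_2),\qquad\psi(\mathbf Q)=\tfrac1nh(\mathbf L_{\mathbf Q}|\mathcal V).$$
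We compare $\mathbf Q_0=-(1+a)\mathbf D$ and $\mathbf Q_1=\mathbf Q_0+\mathbf J$.

*Upper bound.* By (4), $M_2$ can be dropped from the conditioning in $\psi$. Up to a constant that does not depend on $\mathbf Q$,
$$\psi(\mathbf Q)=\tfrac1nI(\hat{\mathbf X},\mathbf D,\mathbf K;\ \mathbf L_{\mathbf Q},\mathbf Y_2\,|\,M_{12}).$$
In $\mathbf O=\mathbf L_{\mathbf Q_0}+a\mathbf Y_2$ the term $\mathbf D$ cancels. So $\mathbf O$ is a scaled observation of $\hat{\mathbf X}$ alone, with SNR $1/w+s_2$. By data processing, the information at $\mathbf Q_0$ is at least that carried by $\mathbf O$.

Apply (1) with $\mathbf O$ as the base point. Because the code is a link code, $(M_{12},\hat{\mathbf X},\mathbf O)$ is a randomized function of $\mathcal R$. The vectors $\mathbf D$ and $\mathbf K$ have conditional mean zero given $\mathcal R$. Thus $\Sigma$ has no cross terms between $\hat{\mathbf X}$ and $(\mathbf D,\mathbf K)$, and its $(\mathbf D,\mathbf K)$ block is their Gram matrix. The SNR matrix of $(\mathbf L_{\mathbf Q_1},\mathbf Y_2)$ has the same $\hat{\mathbf X}$ entry $1/w+s_2$. Therefore
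$$\psi(\mathbf Q_1)-\psi(\mathbf Q_0)\le\frac{s_2q}2+\frac{\|\mathbf D+\mathbf Q_1\|^2}{2w}.\tag{21}$$

*Lower bound.* Let $d(\mathbf Q)$ be $1/n$ times the conditional relative entropy, given $\mathcal V$, of $\mathbf E+\mathbf Q+\sqrt w\,\mathbf N$ with respect to $\mathcal N(0,2wI)$. Then
$$\psi(\mathbf Q)=\tfrac12\ln(4\pi w)+\frac{\|\mathbf E+\mathbf Q\|^2+w}{4w}-d(\mathbf Q),\qquad d(\mathbf Q_0)\ge0 .$$

To bound $d(\mathbf Q_1)$, put $r=1/x_1=w/(k-1)$. Split the vector into the two summands
$$\mathbf E+\sqrt r\,\mathbf N'\qquad\text{and}\qquad\mathbf Q_1+\sqrt{w-r}\,\mathbf N'',$$
and compare their joint law with $\mathcal N(0,(w+r)I)\times\mathcal N(0,(w-r)I)$.

The first summand contributes
$$\tfrac12\ln k-\tfrac1nI(\mathbf X;\mathbf X+\sqrt r\,\mathbf N'|\mathcal V)\le\tfrac12\ln k-R_1=\delta .$$
The inequality holds by (4): the message $M_1$ is secret from $\mathcal V$, yet it is decodable from $(\mathbf Y_2,\mathbf X+\sqrt r\,\mathbf N')$, which has SNR $1$. By convexity, the second summand contributes at most $\|\mathbf Q_1\|^2/(2(w-r))$. The chain rule and data processing bound $d(\mathbf Q_1)$ by the sum of these contributions. Hence
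$$\psi(\mathbf Q_1)-\psi(\mathbf Q_0)\ge\frac{2\langle\mathbf E,\mathbf J\rangle+\|\mathbf Q_1\|^2-\|\mathbf Q_0\|^2}{4w}-\delta-\frac{\|\mathbf Q_1\|^2}{2(w-r)}.\tag{22}$$

Combine (21) and (22) and multiply by $2w$:
$$\begin{aligned}\langle\mathbf E,\mathbf J\rangle&\le aq+\|\mathbf D+\mathbf Q_1\|^2+2w\delta+\tfrac12\|\mathbf Q_0\|^2+\Big(\frac{k-1}{k-2}-\frac12\Big)\|\mathbf Q_1\|^2\\&\overset{(a)}\le\Big(1+9+1+2+\frac8{15}\cdot16\Big)q<21.6\,q,\end{aligned}$$
where (a) uses (16), $k\ge32$, $\|\mathbf D+\mathbf Q_1\|\le3\sqrt q$, $\|\mathbf Q_0\|\le2\sqrt q$ and $\|\mathbf Q_1\|\le4\sqrt q$. Since $q>0$, this contradicts (20). ∎

### E. Proof of Proposition 4

If either rate is at most $\frac12\ln2$, the claim follows from the endpoints $(C_{\mathsf S},0)$ and $(0,C_P(s_0))$, which lie in $\mathcal C(\infty)$. Otherwise, by Theorem 1 and closure, we may assume that the pair is achieved by (8).

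Write $\mathbb E[V|U,Y_1,Y_2]=c_1U+c_2Y_1+c_3Y_2$, and let $\sigma^2$ be its mean squared error. Take $T=c_1U+c_2Y_1+N_T$ with $N_T\sim\mathcal N(0,\sigma^2)$. Then $T+c_3Y_2-V$ has variance $2\sigma^2$. So both $h(V|T,Y_2)$ and $h(T|V,Y_2)$ are at most $\frac12\ln(4\pi e\sigma^2)$. It follows that
$$I(V;T,Y_2)\ge I(V;U,Y_1,Y_2)-\tfrac12\ln2,$$
$$I(U;T|V,Y_2)\le h(T|V,Y_2)-h(N_T)\le\tfrac12\ln2 .$$
Each rate in Lemma 2(b) is thus within $\frac12\ln2$ of its counterpart in Lemma 2(a). ∎

## VII. Summary and Concluding Remarks

We compared an unlimited cooperation link with a trusted mediator on the scalar Gaussian BC with one confidential message. The mediator's region was determined for all nondegenerate noise correlations. The link attains it only on PD channels, and otherwise loses at every intermediate confidential rate. For independent noises and $R_1\ge5/2$ bits, the tradeoff was found exactly for every link rate.

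We have not determined $\mathcal C(\infty)$ in full for non-PD channels. Outside the range of Theorem 3, the loss is shown to be positive and at most half a bit per user, but Theorem 2 gives no explicit lower bound on it. The smallest universal threshold for Theorem 3 lies between $0.72$ and $2.5$ bits.

## Appendix: Proof of Lemma 2

We use the random-binning method of [19]. By scaling and closure, assume $\mathbb EX^2<P$. In case (a), regard $T$ as a constant.

**Discretization.** Let $U',V'$ be finite quantizations of $U,V$ that converge in $L^2$. In case (b), let $T'$ be a finite quantization of $T''=c_1U'+c_2Y_1+N_T$. The input $X$ is left unchanged.

The terms that enter $r_1,r_2$ with a positive sign are lower semicontinuous under this approximation. In case (a), the negative term can only decrease. In case (b),
$$I(U';V',T',Y_2)\le I(U;V)+h(T'',Y_2|V)-h(c_2Z_1+N_T,Z_2).$$
Bound the middle term by the Gaussian entropy of the residual after linear regression on $V$. The resulting bound converges to $I(U;V,T,Y_2)$. It therefore suffices to achieve the rates computed with $U',V',T'$.

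**Binning.** Draw $n$ independent copies of $(U',V',X,Y_1,Y_2,T')$. Randomly bin $\mathbf U'$ into indices $(M_1,F_1)$ and $\mathbf V'$ into indices $(M_2,F_2)$, with the following rates.

- The rate of $F_1$ is slightly above $H(U'|Y_1)$.
- The rate of $F_2$ is slightly above $H(V'|U',Y_1,Y_2)$ in case (a), and slightly above $H(V'|T',Y_2)$ in case (b).
- The total rate of $(M_1,F_1)$ is slightly below $H(U'|V',T',Y_2)$.
- The total rate of $(M_2,F_2)$ is slightly below $H(V')$.

The message rates then approach $r_1$ and $r_2$. By the Slepian–Wolf theorem, $\mathbf U'$ and $\mathbf V'$ can be recovered from $F_1$ and $F_2$ with the indicated side information. By the leftover hash lemma, $(M_1,F_1)$ is nearly uniform and independent of $(\mathbf V',\mathbf T',\mathbf Y_2)$, and $(M_2,F_2)$ is nearly uniform. The binned variables have finite alphabets, so Chernoff bounds make all error probabilities and total variation distances exponentially small, even with continuous side information.

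**The code.** Make the four indices exactly uniform and independent, and let the encoder draw $\mathbf X$ from its conditional law given them. Replace any codeword that violates the power constraint by zero. Receiver 1 decodes $\mathbf U'$. In case (a), the mediator decodes $\mathbf U'$ and then $\mathbf V'$, and sends its estimate of $M_2$. In case (b), the helper computes $\mathbf T'$ from its estimate of $\mathbf U'$ and sends it.

Each of these changes has an exponentially small effect in total variation. By averaging, we can fix the binning and $(F_1,F_2)$ so that the error probability is exponentially small and $(M_{12},\mathbf Y_2)$ is exponentially close to being independent of $M_1$. The leakage then vanishes by [20, Lemma 1].

Finally, any part of $M_1$ can be reassigned to User 2 and forwarded in $M_{12}$. The remaining part stays secret by the same total variation bound. This gives all pairs with $R_1\le r_1$ and $R_1+R_2\le r_1+r_2$. ∎
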